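# Sharp welfare guarantees for anonymous block rates: Application to the pricing of non-concave energy consumers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inclining block rates (IBR) have been proposed as a way to maximize social welfare when utilities are sigmoidal. We determine what block rates can guarantee when all consumers face the same tariff. Utilities are arbitrary continuous non-decreasing functions, the cost is convex, and the provider knows the utilities and may break ties. For one time slot, we obtain the exact worst-case welfare share of IBR for every cost function. It is $1/2$ for quadratic costs and $0$ for kinked piecewise linear costs, and two blocks guarantee as much as any number. If rates may both rise and fall, the worst-case share of $k$ blocks over all costs is exactly $1-1/\lceil k/2\rceil$. For each fixed cost, we also determine the worst-case loss up to absolute constants; it has order $1/k^2$ for quadratic costs. For $d$ slots with additive costs and load shifting, capped real-time prices together with $k$ fixed-profile packages have a worst-case loss of order $\min\{1,d/k\}$.

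## 1. Introduction

Price-based demand response lets each consumer choose its own consumption and relies on the tariff to make these choices efficient. With concave utilities and a convex cost, one price per time slot is enough [2]. Concavity is doubtful, however, because many appliances and industrial processes are useless below some power level.

Zhang, Lasaulce, Wang, Saludjian and Poor [1] therefore use the sigmoidal value function of prospect theory, and ask whether IBR can be justified in terms of welfare. For consumers who share their curvature and loss aversion, and under a condition on these parameters, they design a two-block tariff to induce the efficient consumption of all consumers but at most one. They leave individual parameters, priority weights and multi-stage utilities open.

The threshold in [1] differs from one consumer to another. If personal thresholds are unrestricted, any allocation can be approached: charge nothing up to the intended consumption and a prohibitive rate beyond it. The question about the *shape* of a tariff thus has its full force when the tariff is anonymous. How much welfare can one public schedule of $k$ rates secure, and should these rates be inclining?

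Several lines of work come close. Wilson [3] and Bergemann, Yeh and Zhang [4] obtain losses of order $1/k^2$ for $k$-part tariffs or menus in screening models with ordered one-dimensional types. Without convexity, linear prices give approximate equilibria [5] and markup equilibria [6], whose errors depend on the size of the non-convexities. Azizan et al. [7] optimize parametric price functions together with individual uplift payments. Feldman, Gravin and Lucier [8] secure half of the optimum with bundle prices, without limiting the number of bundles. Dobzinski and Nisan [9] secure a share $1-1/(t+1)$ of the optimum for a fixed supply by treating $t$ bidders exactly, with personal VCG payments. Jin and Li [10] bound the revenue lost by assigning buyers to a few price levels. To our knowledge, no earlier work determines the guarantee of an anonymous $k$-block tariff for unrestricted utilities.

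The **contributions** of this paper, in the model of Section 2, are the following.

1. We give a formula for the worst-case welfare share of IBR under every convex cost (Theorem 4.1).
2. We show that the worst-case loss of $k$ blocks over all convex costs is exactly $1/\lceil k/2\rceil$. The worst case is approached within the utility family of [1] (Theorem 4.2).
3. For every nonlinear convex cost, we determine the loss of $k$ blocks up to absolute constants (Theorem 4.3).
4. With $d$ slots and additive costs, we determine the order of the loss of capped real-time prices supplemented by $k$ packages (Theorem 4.4).

None of the guarantees depends on the number or the size of the consumers. All cover the three extensions left open in [1].

Section 2 gives the model. Section 3 constructs the tariffs, and Section 4 applies them to social welfare. Section 5 evaluates the results for common costs.

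## 2. System model

A *population* consists of finitely many consumers $i=1,\dots,K$ with utilities $u_i:[0,\bar x]\to\mathbb R_+$, where $\bar x<\infty$ is arbitrary. Each $u_i$ is continuous and non-decreasing, with $u_i(0)=0$. A utility is *sigmoidal* if it is first convex and then concave. The family of [1] is

$$
U(x;r)=\begin{cases}\lambda r^\alpha-\lambda(r-x)^\alpha,&x<r,\\ \lambda r^\alpha+(x-r)^\alpha,&x\ge r,\end{cases}\qquad 0<\alpha<1,\quad\lambda\ge1. \tag{1}
$$

The cost $C:\mathbb R_+\to\mathbb R_+$ is convex and non-decreasing. Sunk costs are omitted, so $C(0)=0$. We write $C'$ for the right derivative. An allocation $x=(x_1,\dots,x_K)$ has load and welfare

$$
\chi(x)=\sum_i x_i,\qquad W(x)=\sum_i u_i(x_i)-C(\chi(x)).
$$

Let $W^\star=\max_x W(x)$.

A *$k$-block tariff* is a continuous, non-decreasing, piecewise linear function $T$ on $\mathbb R_+$ with $T(0)=0$ and at most $k$ pieces. It is an *IBR tariff* if it is convex. An allocation $x$ is an *outcome* of $T$ if each $x_i$ maximizes $u_i-T$. There are no side payments, and consuming nothing is always possible.

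The provider knows the population. As in competitive equilibrium, it may select among a consumer's best responses. Some such convention is needed already for two identical all-or-nothing consumers when there is room for only one.

Let $W_k$ be the supremum of $W$ over outcomes of $k$-block tariffs. Let $W_{\rm IBR}$ be the supremum over outcomes of IBR tariffs with any number of blocks. Both are non-negative, as is seen by letting a flat rate tend to infinity. Define

$$
\rho(C)=\inf\frac{W_{\rm IBR}}{W^\star},\qquad L_k(C)=\sup\Big(1-\frac{W_k}{W^\star}\Big),
$$

over all populations with $W^\star>0$.

The functions (1) have an infinite slope at $r$, which calls for one definition. A quantity $s>0$ is *regular* if, for some finite $R$,

$$
u_i(x)-u_i(s)\le R(x-s)\qquad\text{for all } i \text{ and all } x\ge s. \tag{2}
$$

The utilities are bounded and differentiable almost everywhere, so almost every $s$ is regular. Hence *regular allocations*, whose entries are all positive and regular, are dense. Adding consumers with zero utility changes none of $W^\star$, $W_k$ and $W_{\rm IBR}$, so we may take $K$ as large as needed.

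## 3. Sum-utility maximization with an anonymous tariff

Fix a unit cost $c\ge0$ and define the net sum-utility

$$
N(x)=\sum_i g_i(x_i),\qquad g_i(x)=u_i(x)-cx.
$$

Given an allocation, we seek an outcome with no more load and nearly the same value of $N$. We split this task into two subproblems.

### 3.1. Subproblem A: pricing a configuration

Fix a regular cap $M$ and $n\ge0$ *packages* of regular sizes $M\le s_1\le\dots\le s_n$. A *configuration* matches some of the packages to distinct consumers, and gives every other consumer a *base quantity* in $[0,M]$. Let $y(x)$ be the sum of the base quantities. For $\tau\ge0$, a configuration is *$\tau$-optimal* if it maximizes $N-\tau y$. Comparison with the zero allocation shows that such a configuration satisfies

$$
\tau y(x)\le N(x)\le\sum_i u_i(\bar x). \tag{3}
$$

We use assignment duality [11] in the following form. For any maximum-weight matching in a bipartite graph with real weights $w_{ij}$, there are $v_i,e_j\ge0$ such that $v_i+e_j\ge w_{ij}$, with equality on matched pairs, and $v_i=0$ for unmatched $i$.

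**Proposition 3.1.** *Every $\tau$-optimal configuration is an outcome of a $(2n+2)$-block tariff with $T(x)\ge cx$. The tariff is convex if $n=0$. For all sufficiently large $\tau$, $2n+1$ blocks suffice.*

*Proof.* Put $p=c+\tau$. Choose $R\ge p$ satisfying (2) at $M$ and at every $s_j$, with $R=p$ if $\tau$ is large enough. Let $\sigma_i=\max_{x\le M}(u_i(x)-px)$.

In a $\tau$-optimal configuration, each unmatched consumer attains $\sigma_i$, and the matching has maximum weight for $w_{ij}=g_i(s_j)-\sigma_i$. Take dual values $v_i,e_j$ and define

$$
\varphi_0(x)=px+(R-p)(x-M)^+,\qquad \varphi_j(x)=cs_j+e_j+R(x-s_j)^+,
$$

and $T=\min_{0\le j\le n}\varphi_j$. Then $T(0)=0$ and $T(x)\ge cx$.

For $j<j'$, the difference $\varphi_j-\varphi_{j'}$ is non-decreasing. The smallest minimizing index is therefore non-decreasing in $x$, so each $\varphi_j$ contributes at most two blocks. If $R=p$, then $\varphi_0$ contributes only one.

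By (2) and the monotonicity of $u_i$,

$$
\max_x\,(u_i(x)-T(x))=\max\Big\{\sigma_i,\ \max_{j\ge1}\big(g_i(s_j)-e_j\big)\Big\}\le\sigma_i+v_i.
$$

The quantity assigned to consumer $i$ yields at least $\sigma_i+v_i$, so it is a best response. ∎

### 3.2. Subproblem B: controlling the load

The next argument combines a Lagrange multiplier with alternating paths, as is done for budgeted matchings [12].

**Proposition 3.2.** *Let $z$ be an allocation, $J$ a set of $n$ consumers and $M$ a regular quantity. Suppose that $z_j\ge M$ is regular for $j\in J$, that $z_i\le M$ for $i\notin J$, and that $\sum_{i\notin J}z_i>0$. Among the outcomes given by Proposition 3.1 for the packages $(z_j)_{j\in J}$, one of the following holds.*

*(a) Some $x$ has $\chi(x)\le\chi(z)$ and $N(x)\ge N(z)$.*

*(b) For some $\tau\ge0$, two outcomes $x^-,x^+$ satisfy*

$$
\chi(x^-)<\chi(z)<\chi(x^+)\le\chi(x^-)+M,
$$

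$$
N(x^-)-\tau\chi(x^-)=N(x^+)-\tau\chi(x^+)\ge N(z)-\tau\chi(z). \tag{4}
$$

*If $J$ is empty, the common value in (4) is non-negative.*

*Proof.* The allocation $z$ is itself a configuration. Put $y_0=y(z)>0$. Every configuration satisfies

$$
\chi(x)-\chi(z)\le y(x)-y_0, \tag{5}
$$

with equality if all packages are matched, and with slack at least $M$ otherwise.

Let $I_-$ be the set of $\tau\ge0$ for which some $\tau$-optimal configuration has $y\le y_0$. Define $I_+$ likewise with $y\ge y_0$. By compactness these sets are closed, and they cover $\mathbb R_+$. By (3), $I_-$ contains all large $\tau$. If $0\in I_-$, then (a) holds. Otherwise $0\in I_+$, and connectedness gives some $\tau\in I_-\cap I_+$. If a $\tau$-optimal configuration has $y=y_0$, then (a) holds again. Assume that none does.

Take a first $\tau$-optimal configuration with $y<y_0$ and a second with $y>y_0$. Their differences split into independent pieces. These are the alternating paths and cycles of the two matchings, and the single consumers who are unmatched in both.

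Switching any set of pieces from the first configuration to the second gives a configuration. The changes in $N-\tau y$ are additive, none is positive, and their sum is zero. All these configurations are therefore $\tau$-optimal.

A switch raises $y$ by at most $M$, because it leaves at most one consumer of its piece unmatched. Indeed, if both ends of a path are consumers, its two end edges belong to different matchings. Switching the pieces one at a time, we find consecutive configurations with

$$
y(x^-)<y_0<y(x^+)\le y(x^-)+M.
$$

Optimality gives $N(x^+)\ge N(z)$. If $x^+$ leaves a package unmatched, (5) yields (a).

Suppose that $x^+$ matches every package. The last switch raised $y$, so it left some consumer of its piece unmatched. That piece is a single consumer, or a path with an end edge in the first matching. In either case the switch did not enlarge the matching. Hence $x^-$ also matches every package, and equality in (5) gives (b). The last assertion follows from (3). ∎

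### 3.3. Solution of the sum-utility problem

The choice of whom to omit in the next proof follows the counting argument of [9].

**Proposition 3.3.** *Let $m\ge1$, $K>m$, and let $z$ be regular. Some $(2m+1)$-block tariff with $T(x)\ge cx$ has an outcome $x$ with $\chi(x)\le\chi(z)$ and $N(x)\ge\frac m{m+1}N(z)$.*

*Proof.* Order the consumers so that $z_1\ge\dots\ge z_K$, and put $M=z_m$. We construct $m+1$ outcomes.

For each $j\le m$, replace $z_j$ by zero and apply Proposition 3.2 with $J=\{1,\dots,m\}\setminus\{j\}$. Either alternative gives a $2m$-block outcome with

$$
\chi(x)\le\chi(z)-z_j+M\le\chi(z),\qquad N(x)\ge N(z)-g_j(z_j).
$$

For the last outcome, use all the packages $z_1,\dots,z_m$ and a very large $\tau$. This takes $2m+1$ blocks. By (3), the base quantities sum to at most $z_{m+1}$, so $\chi(x)\le\chi(z)$. Comparison with the configuration that serves only consumers $1,\dots,m$ gives

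$$
N(x)\ge N(z)-\sum_{i>m}g_i(z_i).
$$

The $m+1$ subtracted terms sum to $N(z)$, so one of them is at most $N(z)/(m+1)$. ∎

For $c=0$, this is a guarantee for the fixed-budget problem of [1], with arbitrary utilities.

## 4. Application to the pricing problems

To pass to social welfare, we take $c=C(\chi(z))/\chi(z)$. Convexity then gives

$$
W(z)=N(z),\qquad W(x)\ge N(x)\quad\text{whenever }\chi(x)\le\chi(z). \tag{6}
$$

For such $x$, a tariff that charges at least $c$ per unit on average also covers the cost.

### 4.1. Social welfare with inclining block rates

**Theorem 4.1.** *For every cost $C$,*

$$
\rho(C)=\min\left\{1,\ \inf_{0<b\le a}\frac{b\,C(a+b)-(a+b)\,C(b)}{a\,[\,C(a+b)-C(a)-C(b)\,]}\right\}, \tag{7}
$$

*where pairs with zero denominator are omitted. Two-block IBR tariffs already give this guarantee. The worst case is approached with two sigmoidal consumers.*

*Proof.* See Appendix A.1.

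**Corollary 1.** *If $C(X)=AX^q+BX$ with $A>0$, $B\ge0$ and $q\ge2$, then $\rho(C)=1/q$. If $C$ is nonlinear with finitely many linear pieces, then $\rho(C)=0$.*

*Proof.* See Appendix A.2.

The obstruction is that an inclining tariff cannot admit a large consumer while excluding a smaller one with a slightly higher value per unit. Efficiency may require exactly this.

### 4.2. Social welfare with $k$ blocks

**Theorem 4.2.** *For every $k\ge1$,*

$$
\sup_C L_k(C)=\frac1{\lceil k/2\rceil}.
$$

*For $k\ge3$, the guarantee can be approached by outcomes whose revenue covers the cost. The worst case is approached by utilities (1) with common parameters, where $\lambda$ is large and $\alpha$ is small.*

*Proof.* See Appendix A.3.

These worst-case populations satisfy the condition $(K-1)^{1-\alpha}\le\lambda$ of [1]. The proof also shows that, under a kinked cost, two such consumers can make every anonymous IBR tariff lose almost all welfare.

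### 4.3. Dependence on the cost function

Let $\Pi(X)=XC'(X)-C(X)$ be the producer surplus under marginal-cost pricing. For nonlinear $C$, define

$$
\theta_C(\delta)=\sup_{X:\ \Pi(X)>0}\left(1-\frac{\Pi(e^{-\delta}X)}{\Pi(X)}\right).
$$

This is the largest fraction of the surplus that can disappear when the load shrinks by the factor $e^{-\delta}$.

**Theorem 4.3.** *For every nonlinear cost $C$ and every $k\ge1$,*

$$
10^{-7}\,\frac{\theta_C(1/k)}k\ \le\ L_k(C)\ \le\ 256\,\frac{\theta_C(1/k)}k.
$$

*The lower bound holds even if two consumers are sigmoidal and all others are concave. Moreover, $1/(2k)\le\theta_C(1/k)\le1$.*

*Proof.* See Appendix A.4.

For quadratic costs, the rate $1/k^2$ known from screening models thus holds with no ordering of types and no concavity. No nonlinear cost permits a faster worst-case rate.

### 4.4. Several time slots with load shifting

Now let each $u_i$ be a continuous non-decreasing function of a profile in $[0,\bar x]^d$, with $u_i(0)=0$. The cost is $\sum_t C_t(X_t)$, where $X_t$ is the load in slot $t$ and each $C_t$ is as in Section 2.

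A *$k$-package menu* consists of prices $p\in\mathbb R_+^d$, weights $w\in\mathbb R_+^d$, and $k$ fixed profiles with non-negative fees. Every consumer may take one fixed profile at its fee, or any profile $x$ with $w\cdot x\le1$ at the price $p\cdot x$. Let $L_{k,d}$ be the worst relative welfare loss of the best such menu, over all costs and populations.

**Theorem 4.4.** *For all $k,d\ge1$,*

$$
\frac d{4k+2d}\le L_{k,d}\le\frac{5d}{k+1}.
$$

*The guarantee can be approached by outcomes whose revenue covers the cost.*

*Proof.* See Appendix A.5.

## 5. Numerical analysis

The table evaluates Theorems 4.1 and 4.3 for common costs.

| Cost ($A>0$) | Worst-case share of IBR | $\theta_C(\delta)$ | Order of $L_k(C)$ |
|---|---|---|---|
| $AX^2+BX$ | $1/2$ | $1-e^{-2\delta}$ | $1/k^2$ |
| $AX^q+BX$, $q\ge2$ | $1/q$ | $1-e^{-q\delta}$ | $\min\{q/k^2,\,1/k\}$ |
| Finite merit order with a kink | $0$ | $1$ | $1/k$ |

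For an example, take the cost $0.05X^2+0.5X$ used in [1], and two consumers in the all-or-nothing limit. The first needs 10 units and values them at 11. The second needs one unit and values it at 1.11.

Serving only the first gives welfare 1. Serving the second, alone or with the first, gives 0.56. Any IBR tariff that the first accepts charges at most 1.1 for the first unit, so it also attracts the second. In contrast, a rate of 1.2 for the first unit and 1 thereafter induces the optimum and covers the cost.

## 6. Conclusion

For non-concave consumers, anonymous block rates are nearly efficient with a number of blocks that does not depend on the population. Requiring inclining rates can destroy this property: the worst-case loss is then one half for quadratic costs and total for merit-order costs.

Theorems 4.1 and 4.2 are exact, while the constants in Theorems 4.3 and 4.4 have not been optimized. All the results assume known utilities and favorable tie-breaking. Learning such tariffs from metered responses is a natural next question.

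## Appendix

### A.1. Proof of Theorem 4.1

Let $\bar\rho$ be the right side of (7). For $0<b\le a$, put

$$
D=C(a+b)-C(a)-C(b),\qquad E=\frac ba\,C(a)-C(b).
$$

Convexity gives $0\le E\le D$. When $D>0$, the fraction in (7) equals $r=b/a+E/D$. For any $p$, the function $\pi(X)=pX-C(X)$ satisfies

$$
\pi(b)=\frac ba\,\pi(a)+E,\qquad \pi(a+b)=\Big(1+\frac ba\Big)\pi(a)-(D-E). \tag{8}
$$

If $D>0$, the average of these two values with weights $1-E/D$ and $E/D$ is $r\pi(a)$. If $D=0$, the second value is $(1+b/a)\pi(a)$. Hence

$$
\max\{\pi(b),\pi(a+b)\}\ge\bar\rho\,\pi(a)\qquad\text{whenever }\pi(a)\ge0. \tag{9}
$$

*The guarantee.* Let $z$ be regular, $a=\chi(z)$ and $c=C(a)/a$. Apply Proposition 3.2 with $J=\emptyset$ and $M=\max_i z_i\le a$. The resulting tariffs are two-block IBR tariffs. In case (a), no welfare is lost, by (6).

In case (b), let $s\ge0$ be the common value in (4), and put $p=c+\tau$. Then

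$$
\pi(a)=\tau a\ge0,\qquad W(z)\le s+\pi(a),\qquad W(x^\pm)=s+\pi(\chi(x^\pm)).
$$

Put $b=\chi(x^-)$. We have $0<b<a<\chi(x^+)\le a+b$, so concavity gives $\pi(\chi(x^+))\ge\min\{\pi(a),\pi(a+b)\}$. By (9), one of the two outcomes has welfare at least $s+\bar\rho\,\pi(a)\ge\bar\rho\,W(z)$. Now let $z$ tend to an optimum.

*The worst case.* Take a pair with $D>0$ and $r<1$, so that $b<a$. Choose $p$ with $\pi(a)=D$. By (8), $\pi(b)=\pi(a+b)=rD$.

Let $0<\eta<\min\{b,a-b\}$. Let $u_1$ rise linearly from $0$ to $pa$ on $[a-\eta,a]$, and let $u_2$ rise linearly from $0$ to $(p+\eta)b$ on $[b-\eta,b]$. Both are constant elsewhere. Then $W^\star\ge D$.

Consider an outcome of a convex tariff. If $u_1(x_1)=0$, its welfare is at most $\max\{0,(p+\eta)b-C(b-\eta)\}$.

Otherwise $x_1>a-\eta>b$ and $T(x_1)\le u_1(x_1)\le px_1$. Convexity gives $T(b)\le pb<u_2(b)$. Consumer 2 therefore has positive surplus, so $x_2>b-\eta$. The welfare is then at most $p(a+b)+\eta b-C(a+b-2\eta)$.

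Both bounds tend to $rD$ as $\eta\to0$. Thus $\rho(C)\le r$. ∎

### A.2. Proof of Corollary 1

Neither a linear term nor a positive factor in $C$ affects (7). For $C(X)=X^q$, homogeneity lets us take $a=1$. The fraction is then $P/D$, where

$$
P=b(1+b)^q-(1+b)b^q,\qquad D=(1+b)^q-1-b^q.
$$

It tends to $1/q$ as $b\to0$. The function $qP-D$ vanishes at $b=0$, and its derivative is

$$
q(q+1)\,b(1+b)^{q-1}-q\,b^{q-1}\big(q-1+(q+1)b\big).
$$

This is non-negative for $q\ge2$, since $b(1+b)^{q-1}\ge b^{q-1}(1+b)$. Hence the infimum is $1/q$.

For a piecewise linear cost, let $a$ be the first kink. Then $E=0<D$, so $r=b/a$, which tends to zero with $b$. ∎

### A.3. Proof of Theorem 4.2

*Upper bound.* For $k\le2$, the claim is just $W_k\ge0$. For $k\ge3$, put $m=\lceil k/2\rceil-1$, so that $2m+1\le k$. Apply Proposition 3.3 and (6) to regular allocations tending to an optimum.

*Lower bound.* Put $n=\lceil k/2\rceil$. Take consumers $j=0,\dots,n$ with utilities $U(\cdot\,;j)$, and let $\bar x=n+1$. Fix $\varepsilon\in(0,1)$ and $\lambda\ge n$. Below, $\alpha$ is sufficiently small in terms of $n$, $\varepsilon$ and $\lambda$. Set

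$$
\delta=(1-\varepsilon)^{1/\alpha},\qquad\delta'=(1-\varepsilon/2)^{1/\alpha}.
$$

Both $\delta'$ and $\delta/\delta'$ tend to zero with $\alpha$. Consumer $0$ has utility at most $2$, and every other consumer at most $\lambda+2$. Let

$$
C(X)=\frac{n\lambda+2n+2}{\delta}\Big(X-\frac{n(n+1)}2\Big)^+.
$$

The allocation $x_j=j$ shows that $W^\star\ge n\lambda$.

Suppose that an outcome of $T$ has welfare greater than $(n-1+\varepsilon)\lambda+2n+2$. Its load is then at most $n(n+1)/2+\delta$. If $x_j<j-\delta$ for some $j\ge1$, then

$$
U(x_j;j)\le\lambda j^\alpha-\lambda(1-\varepsilon)\le\varepsilon\lambda+2,
$$

which contradicts the assumed welfare. Therefore $j-\delta\le x_j\le j+(n+1)\delta$ for every $j$.

Consumer $j$ does not prefer $j+\delta'$ to $x_j$. Hence

$$
T(j+\delta')-T(x_j)\ge(1-\varepsilon/2)-(n+1)^\alpha(1-\varepsilon)\ge\varepsilon/4.
$$

So $T$ has a rate of at least $\varepsilon/(8\delta')$ within distance $1/4$ of each of the points $0,1,\dots,n$.

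On the other hand, $T(x_n)\le U(x_n;n)\le\lambda+2$. So $T$ has a rate of at most $2(\lambda+2)$ in each interval $(j+1/4,\,j+3/4)$ with $0\le j<n$.

For small $\alpha$, the rates thus alternate high, low, ..., high. This requires $2n+1>k$ blocks, and it is impossible for a convex tariff. Consequently,

$$
\frac{\max\{W_k,W_{\rm IBR}\}}{W^\star}\le\frac{n-1+\varepsilon}n+\frac{2n+2}{n\lambda}.
$$

Let $\varepsilon\to0$ and $\lambda\to\infty$. The case $n=1$ gives the remark on IBR in Section 4.2. ∎

### A.4. Proof of Theorem 4.3

Write $\theta=\theta_C$. For $0\le a\le b$, convexity gives

$$
a\big(C'(b)-C'(a)\big)\le\Pi(b)-\Pi(a)\le b\big(C'(b)-C'(a)\big). \tag{10}
$$

Thus $\Pi$ is non-negative and non-decreasing, and $\theta\le1$. Iterating the definition gives, for every integer $j\ge1$,

$$
(1-\theta(\delta))^j\,\Pi(X)\le\Pi(e^{-j\delta}X)\le e^{-j\delta}XC'(X).
$$

The first inequality implies $\theta(j\delta)\le j\theta(\delta)$. Letting $j\to\infty$ gives $\theta(\delta)\ge1-e^{-\delta}$. In particular, $\theta(1/k)\ge1/(2k)$.

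**Upper bound.** If $\theta(1/k)\ge1/32$, Theorem 4.2 suffices. Otherwise $k>16$, and

$$
\vartheta:=\theta(16/k)\le16\,\theta(1/k)\le1/2.
$$

Let $\ell=\lfloor k/4\rfloor$, so that $\ell-1\ge k/8$. Take an optimum $x^\star$ with entries in decreasing order, and put

$$
X=\chi(x^\star),\qquad M^\star=x^\star_{2\ell}\le\frac X{2\ell},\qquad a=X-\frac X\ell,\qquad b=X+\frac X\ell.
$$

We first bound $W^\star$ from below. Removing a consumer $i$ with $\ell<i\le2\ell$ cannot raise welfare, so

$$
u_i(x_i^\star)\ge C(X)-C(X-x_i^\star)\ge x_i^\star C'(a).
$$

These $\ell$ consumers have a total load $Y$ with $\ell M^\star\le Y\le X/2\le a$. Serving only them shows that

$$
W^\star\ge YC'(a)-C(Y)\ge\frac{Y\,\Pi(a)}a\ge\frac{\ell M^\star\Pi(a)}a. \tag{11}
$$

Next take a regular $z$ close to $x^\star$. Apply Proposition 3.2 with $c=0$, with $J$ indexing the $2\ell-1$ largest entries of $z$, and with $M$ equal to the next entry. This uses $4\ell\le k$ blocks.

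In case (a), no welfare is lost. In case (b), both loads lie in $[a,b]$. If $\tau\ge C'(b)$, then $W(x^+)\ge W(z)$. Otherwise $W(x^-)\ge W(z)-M(C'(b)-C'(a))$. Letting $z\to x^\star$ and using (10), we obtain

$$
W^\star-W_k\le M^\star\,\frac{\Pi(b)-\Pi(a)}a.
$$

Since $b/a\le e^{2/(\ell-1)}\le e^{16/k}$, we have $\Pi(a)\ge(1-\vartheta)\Pi(b)$, and so $\Pi(b)-\Pi(a)\le2\vartheta\,\Pi(a)$. By (11), the relative loss is at most $2\vartheta/\ell\le256\,\theta(1/k)/k$.

**Lower bound.** We build a population in which efficiency requires a discount between two quantities. Many concave consumers lie between those quantities, and a discount with few blocks must distort their choices.

*Step 1: normalization.* Take $X$ with $\Pi(X)>0$, and put $X_1=e^{-1/(400k)}X$. Suppose that $\Delta=1-\Pi(X_1)/\Pi(X)$ is positive. By (10), $C'(X)>C'(X_1)$. Choose units of quantity and money so that

$$
X-X_1=1,\qquad C'(X_1)=p-1,\qquad C'(X)=p+1
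$$

for some $p\ge1$. Then $X_1\ge400k-1$ and $X\le401k$, and (10) gives $\Pi(X)\le2X/\Delta$.

The function $pY-C(Y)$ attains its maximum $\Pi_0\in[0,\Pi(X)]$ at some $X_0\in[X_1,X]$. The shortfall $G(Y)=\Pi_0-pY+C(Y)$ satisfies

$$
G(X_0)=0,\qquad G(Y)\ge\big(|Y-X_0|-1\big)^+.
$$

*Step 2: the population.* Let $\bar x=X$, $n=16k$, $h=12/n$, and $y_j=12+jh$ for $0\le j<n$. Let $\psi$ be the convex function with $\psi(0)=0$ and slopes $-1$, $1/12$ and $1$ on $(-\infty,0)$, $(0,h/2)$ and $(h/2,\infty)$. It is non-negative and 1-Lipschitz. It satisfies $\psi(v)\ge|v|-h/2$, and $\psi(v)\ge h/24$ when $|v|\ge h/2$.

Put $y_F=X_0-24-\sum_j y_j$, which is positive because $\sum_j y_j\le288k$. The utilities are

$$
\begin{aligned}
u_j(x)&=px+y_j-\psi(x-y_j), & u_F(x)&=px+y_F-|x-y_F|,\\
u_A(x)&=(px-|x-12|)^+, & u_B(x)&=(px-4-|x-24|)^+.
\end{aligned}
$$

All are non-decreasing and vanish at zero. Consumers $A$ and $B$ are sigmoidal, and the others are concave. Welfare equals $\Pi_0+X_0-24-\Lambda(x)$, where

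$$
\begin{aligned}
\Lambda(x)={}&\sum_j\psi(x_j-y_j)+|x_F-y_F|+G(\chi(x))\\
&+\min\{px_A,\,|x_A-12|\}+\min\{px_B,\,4+|x_B-24|\}.
\end{aligned}
$$

The allocation $x_j=y_j$, $x_F=y_F$, $x_A=0$, $x_B=24$ has $\Lambda=4$. Also,

$$
0<W^\star\le\Pi_0+X_0\le1203k/\Delta. \tag{12}
$$

We show that every $k$-block outcome has $\Lambda\ge4+1/16$. Call $A$ or $B$ *served* if its utility is positive.

*Step 3: the wrong consumers are served.* Give $A$ the target $12$ if it is served, and $B$ the target $24$ if it is served. An unserved consumer has target $0$. Each of the last two terms of $\Lambda$ is at least the distance from the consumption to its target.

Unless $B$ is served and $A$ is not, the sum of these two targets differs from $24$ by at least $12$. The triangle inequality then gives $\Lambda\ge12-nh/2-1=5$.

*Step 4: $B$ is served and $A$ is not.* Put $f(x)=T(x)-px$. Consumer $A$ has no positive surplus, and $B$ has non-negative surplus. Hence

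$$
f(x)\ge-|x-12|\quad\text{for all }x\le\bar x,\qquad f(x_B)\le-4-|x_B-24|.
$$

Each $x_j$ minimizes $f(x)+\psi(x-y_j)$, so

$$
f(x_j)-f(x)\le|x-x_j|\quad\text{for all }x\le\bar x. \tag{13}
$$

Taking $x=x_B$ gives $f(x_j)\le-4+|x_j-24|$.

Call $j$ *displaced* if $|x_j-y_j|\ge h/2$, and let $\nu$ be the number of displaced indices. We claim that $\nu\ge2k$. We may assume $\nu<n$. List the consumptions of the other indices as $\xi_1<\dots<\xi_r$. Then $\xi_r-\xi_1\le12$, and the inequalities above give

$$
f(\xi_1)-f(\xi_r)\ge4-|\xi_1-12|-|\xi_r-24|. \tag{14}
$$

Optimality forces the right derivative of $f$ at each $\xi_i$ to be at least $-1/12$. Across all the gaps $(\xi_i,\xi_{i+1})$ that contain no breakpoint of $T$, the function $f$ therefore falls by at most $1$ in total.

At most $k-1$ gaps contain a breakpoint. By (13), the fall across such a gap is at most its length. That length is at most $2h$, plus $h$ for each displaced index skipped. Similarly, the two absolute values in (14) sum to at most $2h$, plus $h$ for each displaced index at the two ends.

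It follows that $4\le1+h(2k+\nu)$, which gives $\nu\ge2k$. Hence $\Lambda\ge4+\nu h/24\ge4+1/16$.

*Step 5: conclusion.* By (12), $L_k(C)\ge\Delta/(20000k)$. Taking the supremum over $X$ replaces $\Delta$ by $\theta(1/(400k))$, which is at least $\theta(1/k)/400$. ∎

### A.5. Proof of Theorem 4.4

**Upper bound.** Assume $K\ge k+5d$. Take an allocation $z$ with all coordinates positive and $W(z)\ge W^\star-\eta$. Let $c_t$ be its average cost in slot $t$, and put $g_i(x)=u_i(x)-c\cdot x$. Then (6) holds, with loads compared slot by slot.

Removing consumer $i$ shows that $g_i(z_i)\ge-\eta$. Let $J$ consist of the $k$ consumers with the largest values $g_i(z_i)$. Then

$$
g_i(z_i)\le\frac{W^\star+K\eta}{k+1}\qquad(i\notin J). \tag{15}
$$

*Step 1: a reserve in every slot.* We use an exchange argument familiar from Nash welfare maximization (see, e.g., [15]). Among the sets $S$ of $5d$ consumers outside $J$, choose one that maximizes $\prod_t Q_t$, where $Q=\sum_{i\in S}z_i$. Write $\|x\|=\sum_t x_t/Q_t$.

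Since $\sum_{j\in S}\|z_j\|=d$, some $j\in S$ has $\|z_j\|\le1/5$. Exchanging it for any $i\notin J\cup S$ gives

$$
1\ge\prod_t\Big(1-\frac{z_{jt}}{Q_t}+\frac{z_{it}}{Q_t}\Big)\ge(1-\|z_j\|)(1+\|z_i\|).
$$

Hence $\|z_i\|\le1/4$.

Define configurations as in Section 3.1, with packages $(z_j)_{j\in J}$ and base profiles satisfying $\|x\|\le1/4$. Setting the profiles in $S$ to zero turns $z$ into a configuration $z'$. Let $y_0\in\mathbb R_+^d$ be its base load.

*Step 2: multipliers.* Maximize the mean of $N$ over lotteries on configurations whose mean base load satisfies $\bar y\le y_0+Q/2$. By compactness and Carathéodory's theorem, an optimal lottery with finite support exists. The zero allocation is strictly feasible, so there is a multiplier $\tau\in\mathbb R_+^d$. Every configuration in the lottery maximizes $N-\tau\cdot y$, and $\bar y_t=y_{0t}+Q_t/2$ whenever $\tau_t>0$.

*Step 3: rounding.* We find a $\tau$-optimal configuration with $|y_t-\bar y_t|\le Q_t/2$ for every $t$. The method is that of Beck and Fiala [13], with the counting used for matroids in [14].

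Introduce variables for three kinds of event: a consumer takes a given package, a consumer takes a given base profile from the lottery, and a package is idle. The variables at each consumer, and at each package, sum to one. With non-negativity, these constraints define an integral polytope whose vertices are configurations.

Start from the probabilities of the lottery. We change only fractional variables, so we stay in the smallest face containing this point. All vertices of that face are $\tau$-optimal.

Suppose that $F>0$ base variables are fractional. Form the graph on consumers and packages whose edges are the fractional consumer–package variables. In each component, the sum of the fractional base variables minus the sum of the fractional idle variables is an integer. Any change of those variables that preserves this difference extends, along a spanning tree, to a change that preserves all the equality constraints.

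Consider a component with $f\ge1$ fractional base variables. If it has a fractional idle variable, these $f$ variables can be changed freely. Otherwise $f\ge2$, and they have $f-1$ degrees of freedom. In total there are at least $F/2$ degrees of freedom.

Call slot $t$ *heavy* if the profiles of the $F$ fractional base variables sum to more than $Q_t/2$ in that slot. Each profile has norm at most $1/4$, so fewer than $F/2$ slots are heavy. Some nonzero direction therefore preserves the constraints and the mean base load of every heavy slot. Follow it until another variable becomes integral, and repeat.

Once a slot is not heavy, all later changes alter its load by at most $Q_t/2$ in total. When $F=0$, take any vertex of the smallest face containing the current point. This is the required configuration $x$.

*Step 4: prices and welfare.* We have $y(x)\le y_0+Q$, so no slot carries more load than under $z$. Also $y_t(x)\ge y_{0t}$ whenever $\tau_t>0$. Thus

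$$
W(x)\ge N(x)\ge N(z')+\tau\cdot(y(x)-y_0)\ge N(z').
$$

By (15), $N(z')\ge W(z)-5d(W^\star+K\eta)/(k+1)$.

Assignment duality, used as in Proposition 3.1, makes $x$ an outcome of the menu with prices $c+\tau$, weights $4/Q_t$ and fees $c\cdot z_j+e_j$. Each consumer pays at least $c\cdot x_i$, so the cost is covered. Let $\eta\to0$.

**Lower bound.** Let $n=\lceil2k/d\rceil$, and let $\eta>0$ be small. For each slot $t$, take $n$ *main* consumers who value only that slot. The utility of the $j$-th rises linearly from $0$ to $1$ on $[j-\eta^2,j]$ and is constant elsewhere. Add a *small* consumer with utility $2\min\{x_t,\eta\}$.

Let each $C_t$ vanish up to $n(n+1)/2$, and then rise so steeply that an excess of $\eta^2$ makes welfare negative. We have $W^\star\ge dn$.

Consider an outcome with non-negative welfare. Call a slot *full* if all its main consumers have positive utility. In a full slot, the $j$-th main consumer takes a quantity within $(n+1)\eta^2$ of $j$, and everyone else takes at most $(n+1)\eta^2$.

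Suppose that a main consumer of a full slot $t$ buys at the linear prices. Then $p_t\le3/2$, and the cap permits buying $\eta$ in slot $t$ alone. The small consumer could obtain a surplus of $\eta/2$, although its actual utility is at most $2(n+1)\eta^2$. This is a contradiction.

So all main consumers of full slots take packages, and their profiles are pairwise distinct. At most $k/n\le d/2$ slots are full. Welfare is therefore at most $dn-d/2+2d\eta$. Letting $\eta\to0$ gives $L_{k,d}\ge1/(2n)\ge d/(4k+2d)$. ∎

## References

[1] C. Zhang, S. Lasaulce, L. Wang, L. Saludjian, H. V. Poor, "A refined consumer behavior model for energy systems: Application to the pricing and energy-efficiency problems," arXiv:2112.02337, 2021.

[2] P. Samadi, A.-H. Mohsenian-Rad, R. Schober, V. W. S. Wong, J. Jatskevich, "Optimal real-time pricing algorithm based on utility maximization for smart grid," *IEEE SmartGridComm*, 2010.

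[3] R. Wilson, *Nonlinear Pricing*, Oxford University Press, 1993.

[4] D. Bergemann, E. Yeh, J. Zhang, "Nonlinear pricing with finite information," Cowles Foundation Discussion Paper 2297, 2021.

[5] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica* 37, 1969.

[6] P. Milgrom, M. Watt, "A Walrasian mechanism with markups for nonconvex markets," *Review of Economic Studies*, 2025.

[7] N. Azizan, Y. Su, K. Dvijotham, A. Wierman, "Optimal pricing in markets with nonconvex costs," *Operations Research* 68, 2020.

[8] M. Feldman, N. Gravin, B. Lucier, "Combinatorial Walrasian equilibrium," *STOC*, 2013.

[9] S. Dobzinski, N. Nisan, "Mechanisms for multi-unit auctions," *Journal of Artificial Intelligence Research* 37, 2010.

[10] Y. Jin, Y. Li, "Coarse price discrimination," arXiv:2611.29933, 2026.

[11] L. S. Shapley, M. Shubik, "The assignment game I: The core," *International Journal of Game Theory* 1, 1971.

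[12] A. Berger, V. Bonifaci, F. Grandoni, G. Schäfer, "Budgeted matching and budgeted matroid intersection via the gasoline puzzle," *Mathematical Programming* 128, 2011.

[13] J. Beck, T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics* 3, 1981.

[14] T. Király, L. C. Lau, M. Singh, "Degree bounded matroids and submodular flows," *Combinatorica* 32, 2012.

[15] B. Fain, K. Munagala, N. Shah, "Fair allocation of indivisible public goods," *ACM EC*, 2018.
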